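# The Model Size Needed for Sample-Efficient In-Context Learning of Sparse Retrieval Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a transformer must be to learn a sparse retrieval task from a given number of in-context examples. In such a task an example has $m$ tokens, and its label depends on $s$ of them, at unknown positions. For every task over a finite alphabet, we give a single-letter information-theoretic formula for the best risk attainable with $\alpha\ln m$ examples and $m^\omega$ parameters. The lower bound is unconditional. It holds for softmax transformers of any constant depth with arbitrary weights, provided that their heads have dimension $m^{o(1)}$ and they tolerate relative rounding errors of size $m^{-o(1)}$. A causal transformer attains the bound. When the label is a sum of $s$ random signs, sample-optimal learning takes $m^{(1/2+o(1))s}$ parameters, and the required size collapses at about $2s\ln m$ examples. Without distributional assumptions, the sample complexity at any fixed polynomial size is $\Theta(s^2\log m)$.

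## 1 Introduction

Transformers trained for in-context learning (ICL) often use their examples about as well as the best statistical procedure [GTLV22]. Abernethy, Agarwal, Marinov and Warmuth [AAMW23] examined this for tokenized sparse retrieval, where the label is one token of the input or a sum of a few. In their experiments on single-token retrieval, the model typically found the target as soon as the prompt determined it. They closed with two questions. *Does this optimality ever fail? How must model size grow with problem size in order to keep it?*

Answering them requires lower bounds for deep transformers on i.i.d. prompts. The unconditional bounds of [CPW24] concern designed inputs and widths below the prompt length. Here the right size turns out to be an arbitrarily large power of the prompt length. Circuit techniques [Ros08, LRR17] reach such sizes, but they charge only for storing partial hypotheses. A learner must also find out *which* partial hypotheses fit together, and with statistical evidence that is a near-neighbor problem with its own cost. We determine both costs. Appendix A discusses earlier work in more detail.

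**Our Contributions.**

- **A law for size and examples.** For every sparse task we give a formula for the optimal risk as a function of the number of examples and the number of parameters. It is built from the *tension region* of [PP14], a measure of common information.
- **A lower bound for deep transformers.** No shallow transformer that tolerates small rounding errors beats the formula. The proof turns the index of a computational step into the auxiliary random variable of a coding theorem.
- **A matching mechanism.** A constant-depth causal transformer attains the formula.
- **Answers for sparse regression.** On Rademacher inputs, sample-optimality is essentially free for $s\le4$, first costs polynomial size at $s=5$, and costs $m^{(1/2+o(1))s}$ parameters for large $s$.

## 2 Problem Setting and Notation

The task is fixed and $m\to\infty$. Information is measured in nats.

### 2.1 The Transformer Architecture

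Each (token, position) pair is embedded by an arbitrary map. There follow $L$ layers of multi-head softmax attention and one-hidden-layer MLPs, with residual connections. Weights and activation functions are arbitrary. Layer normalization and causal masking are optional. The prediction is a function of boundedly many coordinates at the last token.

Let $d_{\rm att}$ be the query/key dimension of a head. The **size** is the number of nonzero weights outside the embedding, plus the total number of vector coordinates computed at one token.

**Definition 1.** Let $0<\sigma<1$. A *$\sigma$-execution* is a forward pass in which every sum $\sum_k t_k$ may be replaced by any number within $\sigma\sum_k|t_k|$ of it. This applies to affine maps, residual additions, normalization statistics, attention scores, and the numerators and denominators of attention averages. A family of transformers with tolerances $\sigma=\sigma(m)$ is *admissible* if
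$$L\cdot\log\max\{d_{\rm att},\,1/\sigma,\,\log m\}=o(\log m).$$

For example, constant depth with $d_{\rm att},1/\sigma=m^{o(1)}$ is admissible. The width and the number of heads are limited only by the size.

### 2.2 In-Context Learning

**Definition 2.** A *sparse retrieval task* consists of a law $P$ of $(X_1,\dots,X_s,Y)$ on a finite set $\Sigma^s\times\mathcal Y$, a fully supported law $\mu$ on $\Sigma$, and a $[0,1]$-valued loss with finitely many predictions. Distinct *relevant* positions $j_1,\dots,j_s\in[m]$ are drawn uniformly. In each example, $(x_{j_1},\dots,x_{j_s},y)\sim P$, and the other tokens are independent draws from $\mu$.

The prompt lists $n$ independent examples and a query:
$$x_{1,1},\dots,x_{1,m},\,y_1,\ \dots,\ x_{n,1},\dots,x_{n,m},\,y_n,\ x_{n+1,1},\dots,x_{n+1,m}.$$
We view it as a matrix whose rows are examples and whose columns are positions. The **risk** is the expected loss on $y_{n+1}$, taking the worst $\sigma$-execution on each prompt.

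For $B\subseteq[s]$, let $\mathrm{err}(B)$ be the Bayes risk of predicting $Y$ from $X_B$. The tokenized sparse regression of [AAMW23] is the case $Y=X_1+\dots+X_s$.

## 3 An Overview of Results

### 3.1 A law for size and examples

Fix $\alpha>0$ and $\omega\ge0$. Suppose that the positions indexed by $B\subseteq[s]$ are known, and put $Z=(X_B,Y)$. For $A\subseteq[s]\setminus B$ define
$$D_B(A)=\mathrm{KL}\big(P_{X_AZ}\,\|\,\mu^A\otimes P_Z\big),\qquad \Delta_B(A)=|A|-\alpha D_B(A).$$
After $\alpha\ln m$ examples, about $m^{\Delta_B(A)}$ tuples of irrelevant columns look like the true columns indexed by $A$.

**Definition 3.** Let $A_1,A_2\subseteq[s]\setminus B$, $A=A_1\cup A_2$ and $C=A_1\cap A_2$. The pair is *mergeable over $B$* if $\Delta_B(A)\le\omega+1$ and some finite random variable $U$, jointly distributed with $(X_A,Z)$, satisfies
$$
\begin{aligned}
\Delta_B(A_i)+\alpha\, I(U;X_A\mid X_{A_i},Z)&\le\omega+1\qquad(i=1,2),\\
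\Delta_B(A)+\alpha\, I(X_{A_1};X_{A_2}\mid U,X_C,Z)&\le\omega+2 .
\end{aligned}\tag{1}
$$
The sets *reachable over $B$* form the smallest family that contains the empty set, the singletons outside $B$, and the union of each mergeable pair of its members. The set $B$ is *closed* if every nonempty reachable $A$ has $\Delta_B(A)>0$. In particular, $[s]$ is closed. Put
$$\mathsf{Risk}(\alpha,\omega)=\max\{\mathrm{err}(B): B\text{ closed}\}.$$

Think of $U$ as a hash that sorts two lists of candidates into buckets. The first line of (1) bounds the storage after each candidate is copied into its buckets. The second bounds the number of pairs that share a bucket. A model of size $m^\omega$ has about $m^{\omega+1}$ activations and can compute about $m^{\omega+2}$ attention scores.

**Theorem 1 (Lower bound).** Every admissible family of size at most $m^{\omega+o(1)}$, given $n\le(\alpha+o(1))\ln m$ examples, has risk at least $\mathsf{Risk}(\alpha,\omega)-o(1)$.

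**Theorem 2 (Transformers attain the bound).** Let $\epsilon>0$ and $n=\lceil(\alpha+\epsilon)\ln m\rceil$. For all large $m$ there is a causal ReLU transformer with $O(1)$ layers, polylogarithmic $d_{\rm att}$ and $1/\sigma$, and size at most $m^{\omega+\epsilon}$, whose risk is at most $\mathsf{Risk}(\alpha,\omega)+\epsilon$.

The two theorems determine the optimal limiting risk at every continuity point of $\mathsf{Risk}$ with $\omega>0$. The size exponent needed to learn the task fully is
$$\omega^\star(\alpha)=\inf\{\omega\ge0:\mathsf{Risk}(\alpha,\omega)=\mathrm{err}([s])\}.$$

### 3.2 Consequences for sparse regression

In this subsection $\mu$ is uniform on $\{\pm1\}$ and the loss is the 0/1 loss. The proofs are in Appendix D.

Let $h_r$ be the entropy of a sum of $r$ independent signs. On Rademacher inputs, a label carries $h_s$ nats and the support carries $(s+o(1))\ln m$. The information-theoretic threshold is $\alpha_0=s/h_s\sim2s/\ln s$.

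**Corollary 1 (Rademacher inputs).** Let $Y$ be the sum of independent signs $X_1,\dots,X_s$. With $o(1)$ referring to $s\to\infty$:

1. $\omega^\star(\alpha_0)=(\tfrac12+o(1))s$. It is zero for $s\le4$ and positive for $s=5$.
2. For fixed $\beta\in(0,1)$ and $\varphi(\beta)=1-\beta+\beta\ln\beta$,
$$\big(\tfrac12\varphi(\beta)-o(1)\big)s\le\omega^\star(2\beta s)\le\big(\varphi(\beta)+o(1)\big)s.$$
3. $\omega^\star(\alpha)=0$ for $\alpha\ge2s$.

**Corollary 2 (Arbitrary input distributions).** Let $r=\lceil2\omega+2\rceil$, and let $s\ge4r$ be odd. There is a task with $Y=X_1+\dots+X_s$ on which every admissible family of size $m^\omega$, given $n\le\frac{s^2}{16r}\ln m$ examples, has risk at least $\frac12-o(1)$. Conversely, one admissible family of size $m^\epsilon$ has risk at most $\epsilon$ from $O(s^2\epsilon^{-2}\log m)$ examples, for every $s$-sparse sum and every distribution on $\{\pm1\}^m$.

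So an admissible model needs size $m^{\Omega(s)}$ to meet the distribution-free $O(s\log m)$ guarantee stated in [AAMW23]. The deflation analysis there treats a column that matches some summand in each example as matching one fixed summand. Over a binary alphabet that inference fails.

The next example shows that the variable $U$ is needed. Counting candidates alone gives only the lower bound $s/2-1$.

**Corollary 3 (Noisy parity).** Let $s\ge4$ be even and $Y=\xi X_1\cdots X_s$, where the $X_a$ are independent uniform signs and $\xi$ is an independent sign of mean $\rho\in(0,1]$. Then $\omega^\star(\alpha)\ge\frac{s-2}{1+\rho}$ for all $\alpha$, with equality in the limit $\alpha\to\infty$.

**On the hypotheses.** With exact sums, ReLU networks simulate threshold circuits. Proving Corollary 1 for $\sigma=0$ would therefore show that NP is not contained in nonuniform $\mathsf{TC}^0$. The restriction on $d_{\rm att}$ can be dropped at the cost of one power of $m$, as explained at the end of Section 4.

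## 4 The Limits of a Small Transformer

We replace the transformer by a network of simpler operations and follow the relevant columns through it. The three lemmas of this section are proved in Appendix B.

A *selection network* has three kinds of nodes. An input node is a function of one column. A local node is an arbitrary function of at most $K$ earlier nodes. A selection node returns the $i$-th smallest of any number of earlier nodes, for some $i\le K$. The network is *shallow* if it has $m^{O(1)}$ nodes, $K\ge\log m$, and its depth $\Lambda$ satisfies $K^\Lambda=m^{o(1)}$.

**Lemma 1.** An admissible transformer of size $m^{\omega+o(1)}$ on $N=m^{1+o(1)}$ tokens gives a shallow network with random coins, whose output is obtained from its input nodes by the following operations.

- There are $m^{\omega+1+o(1)}$ *ordinary steps*. Each forms a node from two nodes already obtained.
- There are $m^{\omega+o(1)}$ *scans*. A scan has $N$ query nodes and $N$ key nodes, all already obtained. For each query $q$ it starts in state $q$. It updates the state once per key, by a function of the state and that key, and yields the final state as a node.

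Each query $q$ of each scan also has an associated node $\mathrm{rec}_q$. On every fixed prompt, with probability $1-o(1)$, the output is that of a $\sigma$-execution, and every scan state equals a function of its $\mathrm{rec}_q$ that depends only on the coins.

**Planting the columns.** Fix $B\subsetneq[s]$ and put $G=[s]\setminus B$. By adding unused rows, assume that there are $\nu=(\alpha+o(1))\ln m$ rows, including the query. The *background* $W$ consists of:

- the network's coins, the positions $j_B$, and all rows of $Z$, including the hidden label;
- an independent $\mu$-column at every position outside $j_B$;
- uniformly random disjoint classes of $m_0=\lfloor(m-|B|)/|G|\rfloor$ such positions, one for each $a\in G$.

A *plant* $\pi_a$ is a uniform position $j_a$ in class $a$ together with a new column. Under $\mathbb P$, the rows of the new columns are drawn from $P(\cdot\mid Z)$. Under $\mathbb Q$, the new columns are independent $\mu$-columns.

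For $V\subseteq G$, let $x^V$ be the prompt obtained by inserting the plants in $V$ into the background. Under $\mathbb P$, $x^G$ is the real prompt.

Write $[v]$ for the formal basis vector indexed by a value $v$. A node or state $g$ **sees** $A$ if
$$\partial_Ag:=\sum_{V\subseteq A}(-1)^{|A\setminus V|}\,[g(x^V)]\ne0 .$$
This event depends only on $(W,\pi_A)$. Möbius inversion gives $[g(x^V)]=\sum_{A\subseteq V}\partial_Ag$.

If $g$ is a function of $g'$, then $[g]$ is a linear image of $[g']$, so $g'$ sees every set that $g$ sees. If $g$ is a function of $(g_1,g_2)$, then $\partial_Ag$ is a linear image of $\sum_{A_1\cup A_2=A}\partial_{A_1}g_1\otimes\partial_{A_2}g_2$. Hence
$$g\text{ sees }A\ \Longrightarrow\ A=A_1\cup A_2\text{ where }g_1\text{ sees }A_1\text{ and }g_2\text{ sees }A_2.\tag{2}$$

**Lemma 2.** Uniformly over nodes $g_1,g_2$ of a shallow network,
$$\mathbb Q(g_1\text{ sees }A_1,\ g_2\text{ sees }A_2)\le m^{-|A_1\cup A_2|+o(1)}.$$

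Every node sees the empty set, so this also bounds the probability for a single node. The next lemma is the main step.

**Lemma 3.** Let $A=A_1\cup A_2\subseteq G$. Let $(E_{\gamma,1},E_{\gamma,2})_\gamma$ be a finite family of pairs of events, with $E_{\gamma,i}$ determined by $(W,\pi_{A_i})$. Suppose that
$$\sum_\gamma\mathbb Q(E_{\gamma,i})\le m^{b-|A_i|+o(1)}\quad(i=1,2),\qquad\sum_\gamma\mathbb Q(E_{\gamma,1}\cap E_{\gamma,2})\le m^{b'-|A|+o(1)}.$$
If $\mathbb P\big(\bigcup_\gamma (E_{\gamma,1}\cap E_{\gamma,2})\big)$ does not tend to zero, then some $U$ satisfies (1) with right-hand sides $b$ and $b'$.

Taking $A_1=A_2$ gives the following, for any event $E$ determined by $(W,\pi_A)$:
$$\mathbb Q(E)\le m^{b-|A|+o(1)}\ \text{ and }\ \Delta_B(A)>b\quad\Longrightarrow\quad\mathbb P(E)\to0.\tag{3}$$

**Proof of Theorem 1.** The bound $\mathrm{err}([s])$ is trivial, so fix a closed $B\ne[s]$. With probability $1-o(1)$, the conclusion of Lemma 1 holds on all $2^{|G|}$ prompts $x^V$. We work on this event.

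Fix a pair $(A_1,A_2)$ that is not mergeable, and let $A$ be its union. We claim that, with probability $1-o(1)$, no ordinary step or scan update has arguments that see $A_1$ and $A_2$ and a result that sees $A$.

Suppose first that $\Delta_B(A)>\omega+1$. Such a step would make one of $m^{\omega+1+o(1)}$ nodes see $A$, namely the result of an ordinary step or some $\mathrm{rec}_q$. Lemma 2 and (3) rule this out.

Otherwise no $U$ satisfies (1). Apply Lemma 3 with $\gamma$ ranging over ordinary steps and scans.

- For an ordinary step, $E_{\gamma,i}$ says that its $i$-th argument sees $A_i$.
- For a scan, $E_{\gamma,1}$ says that one of its nodes $\mathrm{rec}_q$ sees $A_1$, and $E_{\gamma,2}$ says that one of its keys sees $A_2$.

By Lemma 2 and union bounds over queries and keys, the hypotheses hold with $b=\omega+1$ and $b'=\omega+2$. This proves the claim.

There are boundedly many pairs, and input nodes see only the empty set and singletons. By (2) and induction, with probability $1-o(1)$ every set seen by the output is reachable.

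Since $B$ is closed, Lemma 2 and (3) with $b=0$ show that the output sees no nonempty reachable set, again with probability $1-o(1)$. It then sees no nonempty set at all, so it takes the same value on $x^G$ and $x^\emptyset$. Given $x^\emptyset$, $j_B$ and the coins, the hidden label has law $P(\cdot\mid X_B)$. The risk is therefore at least $\mathrm{err}(B)-o(1)$. ∎

For heads of unrestricted dimension, treat each attention score as one more sum and every update as an ordinary step. There are then $m^{\omega+2+o(1)}$ ordinary steps, and the same proof gives the lower bound $\mathsf{Risk}(\alpha,\omega+1)$.

## 5 A Mechanism That Attains the Limit

The mechanism finds one relevant position at a time, as deflation does in [AAMW23]. To find a position, it builds tables of candidates along a sequence of merges. The three lemmas of this section are proved in Appendix C.

**Implementation using a transformer.** Fix a small $\delta>0$. Let $R\in[m^\delta,2m^\delta)$ be a power of two, and let $\bar m$ be the largest power of $R$ not exceeding $m$. A *word* is an element of $\mathbb F_R$. Exponents in $R^{O(1)}$ are absolute constants. Other constants may depend on $\delta$, $\epsilon$, $\alpha$, $\omega$ and the task.

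Consider an array of cells divided into *blocks* of $\bar m$ cells. Each cell holds $O(1)$ words, including its address. In one step, all cells perform one of these operations.

- **Compute:** apply a fixed function to three words.
- **Load:** copy a fixed cell, the labels, or the column at a position that the cell holds. Only rows preceding the workspace are loaded.
- **Search:** copy the first cell in the same block that satisfies a predicate, if there is one. A *predicate* is a conjunction of word equalities and one inequality $Q\ge0$. Here $Q$ is a bounded-degree polynomial in the bits of the two cells, with polylogarithmic integer coefficients.
- **Read** or **Write** at a computed address, using fresh coins. A failed access delivers nothing. Any fixed Read succeeds with probability $1-o(1)$. With the same probability, any fixed address that is written to receives one of its messages. A Write whose messages all have one address never fails.

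**Lemma 4.** For each choice of coins, a program of $O(1)$ steps on $S$ cells, where $m\le S\le m^{O(1)}$, is carried out by a causal ReLU transformer of size $(S/m)R^{O(1)}$. It has $O(1)$ layers and polylogarithmic $d_{\rm att}$ and $1/\sigma$. It is correct in every $\sigma$-execution, and it uses the tokens of the last $O(1)$ examples as workspace.

All hashing and subsampling below uses fresh random affine maps over $\mathbb F_R$. These are pairwise independent and take $O(1)$ Compute steps.

**Candidates and codewords.** Suppose that $j_B$ is known and $B$ is not closed. Fix a sequence of merges that produces a nonempty $A^\star$ with $\Delta_B(A^\star)\le0$. Choose $\alpha'\in(\alpha,\alpha+\epsilon/2)$ so close to $\alpha$ that all conditions for these merges hold strictly at $(\alpha',\omega+\epsilon/2)$. At $\alpha'$ we have $\Delta_B(A^\star)<0$. Put $M=m^{\omega+1+\epsilon/2}$.

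Use the first $\nu=(\alpha'+o(1))\ln m$ rows for training. Cut them into $O(1)$ equal segments, short enough that one segment of $(U,X_{[s]},Y)$ fits in a word.

Color the positions outside $j_B$ independently and uniformly by elements of $G=[s]\setminus B$, storing the colors in the embedding. With probability at least $s^{-s}$, each $j_a$ gets color $a$. An *$A$-tuple* has one position of each color in $A$ and is stored with its columns.

A string is *typical* if its empirical law, jointly with the corresponding rows of $Z$, is within $O(\nu^{-1/4})$ of the intended law. Comparing a sum of squared count deviations with a threshold is a predicate, so typicality can be tested.

A *table* is a set of distinct records, each consisting of one or two tuples and some auxiliary words. A record is *clean* if it contains no relevant position.

**Lemma 5.** For each merge there is a random codebook of $U$-strings for each segment such that, with probability $1-o(1)$, the following hold. Here $u$ denotes a sequence of codewords, one per segment.

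1. Some $u^\star$ is typical with the true $A$-columns in every segment.
2. There are at most $M$ clean records consisting of a typical $A_i$-tuple and codewords typical with it for an initial run of segments.
3. There are at most $Mm$ clean pairs ($A$-tuple, $u$) whose $A_1$-part and $A_2$-part are each typical with $u$ in every segment.
4. There are at most $M$ clean jointly typical pairs ($A$-tuple, $u$).

Also, with probability $1-o(1)$ there is no clean typical $A^\star$-tuple.

These bounds say nothing about records that contain relevant positions, and such records can overfill a table. But this also reveals a relevant position. Call a table *flooded* if it is nonempty and at most an $R^{-3}$ fraction of it is clean. Sampling from a flooded table will give what we need.

**Lemma 6.** Let $T_1,T_2$ be tables in at most $M'\ge m$ cells, in which every record has a key. Suppose that at most $M'm$ pairs of clean records have equal keys. Given a predicate, call $r_2\in T_2$ a *partner* of $r_1\in T_1$ if their keys agree and the predicate holds.

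There is a program of $O(1)$ steps on $M'R^{O(1)}$ cells that builds an auxiliary table $T_0$ and attaches one partner to some records of $T_1$. For any fixed $r_1^\star$ that has a partner, with probability $\Omega(1)$ either $T_0$ is flooded or $r_1^\star$ receives a partner.

**Proof of Theorem 2.** Condition on correct colors and on the events of Lemma 5. We first show that some table is flooded with probability $\Omega(1)$.

Start with the tables of typical singletons. These contain the true singletons with probability $1-o(1)$. After each step below, compact the resulting table by writing each record to a hash of itself, in a range of size between $R^4M$ and $R^5M$. Each of these tables has at most $M$ clean records. Unless it is flooded, it has at most $R^3M$ records, and any designated record survives compaction with probability $1-o(1)$.

*Attaching codewords.* To merge $A_1$ and $A_2$, extend the records of each table by codewords, one segment at a time. Try all $R$ words and keep the typical codewords. Lemma 5(2) bounds the clean records. Give each resulting record the key $(u,j_C)$, and call the tables $T_1,T_2$. Let $r_1^\star,r_2^\star$ be the true tuples with $u^\star$ attached.

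*Listing partners.* Take joint typicality of the $A$-tuple and $u$ as the predicate. We find $r_2^\star$ one word at a time.

Before round $t$ we have distinct records $(r_1,w)$, where $w$ is a string of $t-1$ words. Initially these are the records of $T_1$. Extend $w$ by one word in all $R$ ways and append it to the key. Append to the key of each $r_2\in T_2$ its own first $t$ words. Now apply Lemma 6, whose hypothesis follows from Lemma 5(3).

The result is a table of distinct partner pairs, at most $M$ of them clean by Lemma 5(4). After compaction, it supplies the records $(r_1,w)$ for the next round. The record made of $r_1^\star$ and a prefix of $r_2^\star$ always has a partner. So with probability $\Omega(1)$, either a table is flooded or the last round produces $(r_1^\star,r_2^\star)$. Erasing $u$ and compacting gives a table of typical $A$-tuples that contains the true one.

There are $O(1)$ merges. With probability $\Omega(1)$, either some earlier table is flooded or the table for $A^\star$ contains the true tuple. That table has no clean record, so it is then flooded.

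*Extracting a position.* Guess at random which table is flooded, and a power $k$ of $R$ such that its size lies in $[k,Rk)$. There are $O(1)$ choices. Keep each record with probability $\min(1,R/k)$. By Chebyshev's inequality, some record remains with probability $1-o(1)$. The expected number of clean records remaining is at most $1/R$.

Write the survivors to one cell and pick a random position of the record received. With probability $\Omega(1)$ it is a relevant position $j_a$, and its color is $a$. Add $a$ to $B$.

*Inference with the learned hypothesis.* A *run* starts from $B=\emptyset$ and repeats this stage until $B$ is closed, which takes at most $s$ stages. The programs for the different sets $B$ run side by side.

The typicality and counting events fail with probability $o(1)$. By Markov's inequality, for all but an $o(1)$ fraction of prompts they fail with conditional probability $o(1)$, for every $B$ with its true positions. On such a prompt, a run returns a closed set with its true positions with probability $\Omega(1)$. With $O(1)$ independent runs, at least one succeeds with probability $1-\epsilon/2$.

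Each run defines a predictor: the Bayes rule for its set $B$ applied at its positions, or a constant if it returned nothing. Select the best one on $\lceil\sqrt{\ln m}\rceil$ further examples. By Hoeffding's inequality this adds $o(1)$ to the risk. The last token copies the selected positions, attends to those tokens of the query, and predicts.

The risk is at most $\mathsf{Risk}(\alpha,\omega)+\epsilon/2+o(1)$. Fix the coins by averaging and apply Lemma 4. The size is $m^{\omega+\epsilon/2}R^{O(1)}$, which is at most $m^{\omega+\epsilon}$ for small $\delta$. ∎

## 6 Conclusion

For admissible transformers, both closing questions of [AAMW23] have exact answers on sparse retrieval tasks. Sample-optimality can fail for small models, and the size that restores it is given by Definition 3. The single-token task of their experiments lies in the range where optimality is essentially free.

Our results concern fixed sparsity, finite alphabets and the existence of weights. They count nonzero parameters, and the matching construction is sparse. Whether pre-training reaches this frontier, and how many layers are needed to reach it, remain open.

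## Appendix A. Related Work

**Transformers.** [SHT23] contrasts pairwise and three-way matching for a single attention layer. [SHT24] relates transformers to parallel computation, and Lemma 4 is a simulation in that spirit. [CPW24] proves polynomial width lower bounds for deep causal models with no tolerance assumption. [LLZM24] places constant-precision transformers in $\mathsf{AC}^0$. None of these gives a trade-off between size and the number of i.i.d. examples.

**Circuits.** The closest methods are those of Rossman [Ros08] and Li, Razborov and Rossman [LRR17] for planted subgraphs. Union sequences, gate prefixes and the exponent $\Delta$ come from there. Rosenthal [Rst19] matches their exponent up to an additive constant by hashed joins. Tracing monomials on a cube of planted and resampled entries appears in [Lin26], which credits Chukhin for the tracing argument and Datta for a similar derivative. Lemma 2 and (2) adapt these ideas. [GMZ23] derives circuit lower bounds from sharp statistical thresholds.

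To our knowledge, the new ingredients here are Lemma 3, the scan analysis that separates storage from comparisons, and the construction that matches them.

**Information theory and hashing.** The three information terms in (1) are a conditional form of the tension of [PP14], whose region is equivalent to the Gray–Wyner region. The chain-rule step in Lemma 3 follows their converse. [BP13] uses common information to bound extension complexity. Dubiner [Dub10] gives information-theoretic limits for near-neighbor search by bucketing algorithms, whereas Theorem 1 does not assume that the model buckets. We also use exponential sketches [Coh97], color coding [AYZ95] and product codebooks [BDGL16].

**Sparse learning.** An algorithmic threshold near $2s\ln m$ is conjectured for Gaussian sparse regression [GZ22]. Conditional and low-degree evidence for an $s$ versus $s^2$ gap appears in [BDT24, KKMR24]. Our distribution in Corollary 2 is a discrete analogue of their negatively correlated designs. [JMS24] characterizes the statistical-query complexity of sparse functions by a leap exponent. Closed sets play a similar role here, with the number of examples as an additional resource.

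## Appendix B. Proofs for the Lower Bound

### Proof of Lemma 1

Let $t_k\ge0$ have sum $S$, and let $e_k$ be independent standard exponentials. Then $\min_ke_k/t_k$ is exponential with rate $S$, and infinite if $S=0$. Take $\kappa=\lceil\sigma^{-2}\ln^2m\rceil$ independent copies of this minimum. The reciprocal of their mean lies in $(1\pm\sigma)S$, except with probability $e^{-\Omega(\ln^2m)}$.

Compute attention scores exactly. Estimate every other sum in this way, using fresh coins and treating positive and negative terms separately. By a union bound, the result is a $\sigma$-execution with probability $1-o(1)$.

Minima and their partial minima are selection nodes. All other operations are local, with $K=(d_{\rm att}+\sigma^{-1}+\log m)^{O(1)}$. The depth is $O(L)$, so the network is shallow.

Within a token, obtain each minimum through its partial minima, and each local node through the partial tuples of its arguments. This takes $m^{\omega+o(1)}$ ordinary steps per token.

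The remaining minima come from attention. Use one scan for each head, each of its positive sums (the denominator, and the two parts of each numerator coordinate), and each of the $\kappa$ copies. A query node holds the query vector. A key node holds the key vector and the relevant value coordinate. Masked keys contribute $+\infty$. Visit the keys in a fresh uniformly random order. The state is the query vector together with the smallest pair (value, index) so far.

Let $\mathrm{rec}_q$ contain the query vector and, for each $i$, the $\lceil\ln^2m\rceil$ smallest pairs among the first $\min(2^i,N)$ keys. If there are fewer pairs, it lists them all. This is a local function of the query and polylogarithmically many selection nodes.

The first $2^{i-1}$ keys are a uniform subset containing at least half of those $\min(2^i,N)$ keys. So they miss every listed pair with probability at most $2^{-\ln^2m}$. If they do not, then for $2^{i-1}\le k\le2^i$ the running minimum after $k$ keys is the smallest listed pair among those $k$. A union bound over scans, queries and $i$ finishes the proof. ∎

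### Proof of Lemma 2

Put $A=A_1\cup A_2$. Condition on the coins, $j_B$ and the rows of $Z$. At every other position $j$, draw two independent $\mu$-columns and a uniform bit $z_j$. Use the column selected by $z_j$ as background, and the other as the plant if $j=j_a$. This generates $\mathbb Q$.

Fix the pairs of columns. Every node is now a function of $z$. Averaged over the classes, $j_A$ is a uniform tuple of distinct positions, independent of $z$.

We use two facts about a random restriction that leaves each variable free with probability $p$.

- By Håstad's switching lemma [O'D14, Chapter 4], a width-$w$ DNF has restricted decision-tree depth at least $t$ with probability at most $(5pw)^t$.
- A depth-$d$ decision tree has restricted depth at least $t$ with probability at most $(2pd)^t$. Indeed, if it does, a uniform completion queries $t$ free variables with probability at least $2^{-t}$. The unconditional probability of that event is at most $(pd)^t$.

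Let the network have $S\le m^c$ nodes, and put $t=\lceil(2c+s+1)\log_2m\rceil$. Suppose that all nodes below some level have trees of depth at most $t$. A selection node at this level takes at most $S2^t$ values. For each value $\tau$, the event that the node is at most $\tau$ is a DNF of width $Kt$.

Restrict with $p_1=1/(20Kt)$. Except with probability $S^22^{-t}$, all these DNFs get trees of depth at most $t$. Binary search then gives every selection node depth at most $2t^2$. Local nodes have depth at most $Kt$. A further restriction with $p_2=1/(8Kt^2)$ reduces all these depths to $t$, except with probability $S2^{-t}$.

After all levels, each variable is free with probability $p=(p_1p_2)^\Lambda=m^{-o(1)}$. Except with probability $m^{-s}$, every node has a tree of depth at most $t$. Couple the restriction so that its fixed values agree with $z$, with the free set independent of $(z,j_A)$.

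Suppose that $g_i$ has such a tree, the positions $j_{A_i}$ are free, and $g_i$ sees $A_i$. Some vertex of the subcube through $z$ in the directions $j_{A_i}$ must have a path that queries all these positions. Otherwise each leaf would contribute zero to the alternating sum.

Given $z$ and the tree, at most $(2t)^{|A_i|}$ sets of positions have this property. To specify one, repeatedly give the place of its next member on the current path and that member's value. So only $O(t^{2s})$ free tuples $j_A$ produce the event $E$ in the lemma. Therefore
$$p^{|A|}\,\mathbb Q(E)\le m^{-s}+O(t^{2s})\,m^{-|A|}.\qquad∎$$

### Proof of Lemma 3

Pass to a subsequence on which the union has probability at least $c>0$. Let $\mathbb P'$ be $\mathbb P$ conditioned on the union, and let $\Gamma$ be the first index for which both events hold. Primes denote quantities under $\mathbb P'$. Put $C=A_1\cap A_2$.

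Since $d\mathbb P'/d\mathbb P\le1/c$, Cauchy–Schwarz shows that conditioning changes the mean of a sum of $\nu$ bounded i.i.d. terms by $O(\sqrt\nu)$. Also $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\ln(1/c)$. Applying these facts to log-likelihoods gives, for $S\subseteq A$,
$$\mathrm{KL}(\mathbb P'_{W,\pi_S}\|\mathbb Q_{W,\pi_S})\le\nu D_B(S)+O(\sqrt\nu),\tag{4}$$
$$H'(\pi_A\mid W,\pi_S)\ge|A\setminus S|\ln m_0+\nu H(X_A\mid X_S,Z)-O(\sqrt\nu).\tag{5}$$

**Step 1: information bounds for $\Gamma$.** Let $f_S$ be the density of $\mathbb P'_{\Gamma,W,\pi_S}$ with respect to counting measure times $\mathbb Q_{W,\pi_S}$. Put
$$d(S)=\mathbb E'\ln f_S=\mathrm{KL}(\mathbb P'_{W,\pi_S}\|\mathbb Q_{W,\pi_S})-H'(\Gamma\mid W,\pi_S).$$
By Jensen's inequality, a density supported on a set of reference measure $v$ has expected logarithm at least $-\ln v$. Hence $d(A_i)\ge(|A_i|-b-o(1))\ln m$. With (4), this gives
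$$H'(\Gamma\mid W,\pi_{A_i})\le\big(b-\Delta_B(A_i)+o(1)\big)\ln m.\tag{6}$$

Now draw $(\Gamma,W,\pi_C)$ from $\mathbb P'$, and then draw $\pi_{A_1\setminus C}$ and $\pi_{A_2\setminus C}$ independently from their conditional laws. Each event $E_{\Gamma,i}$ depends on only one side, so both still hold almost surely.

The plants are independent given $W$ under $\mathbb Q$, so the new law has density $f_{A_1}f_{A_2}/f_C$. Its expected log-density is
$$d(A_1)+d(A_2)-d(C)=d(A)-I'(\pi_{A_1};\pi_{A_2}\mid\Gamma,W,\pi_C).$$
By the same Jensen bound, this is at least $(|A|-b'-o(1))\ln m$. With (4),
$$I'(\pi_{A_1};\pi_{A_2}\mid\Gamma,W,\pi_C)\le\big(b'-\Delta_B(A)+o(1)\big)\ln m.\tag{7}$$

**Step 2: reduction to one row.** Let $T$ be an independent uniform row, and let $(\tilde X_A,\tilde Z)$ be row $T$. Its law tends to $P_{X_AZ}$. Put
$$U=\big(T,\Gamma,W,\pi_C,j_A,\text{ the rows of }X_A\text{ before }T\big).$$
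This variable determines $(\tilde X_C,\tilde Z)$.

Repeated use of $I(aa';bb'\mid c)\ge I(a;b\mid c)+I(a';b'\mid a,b,c)$ gives
$$I'(\pi_{A_1};\pi_{A_2}\mid\Gamma,W,\pi_C)\ge\nu\,I(\tilde X_{A_1};\tilde X_{A_2}\mid U,\tilde X_C,\tilde Z).\tag{8}$$
By the chain rule, and because conditioning reduces entropy,
$$H'(\pi_A\mid\Gamma,W,\pi_{A_i})\le|A\setminus A_i|\ln m_0+\nu H(\tilde X_A\mid\tilde X_{A_i},\tilde Z,U).$$
Subtract this from (5). The difference of the left sides is $I'(\Gamma;\pi_A\mid W,\pi_{A_i})$, so
$$H'(\Gamma\mid W,\pi_{A_i})\ge\nu\big[H(X_A\mid X_{A_i},Z)-H(\tilde X_A\mid\tilde X_{A_i},\tilde Z,U)-o(1)\big].\tag{9}$$

**Step 3: the limit.** The three quantities involving $U$ in (8) and (9) are averages of continuous functions of the conditional law of $(\tilde X_A,\tilde Z)$ given $U$. By Carathéodory's theorem, we can preserve all three, and the law of $(\tilde X_A,\tilde Z)$, with a variable $U$ on an alphabet of bounded size.

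Take a convergent subsequence of the resulting joint laws. Since $\nu/\ln m\to\alpha$, inequalities (6)–(9) give the claim in the limit. ∎

## Appendix C. Proofs for the Mechanism

### Proof of Lemma 4

**Boolean gates.** Represent false by exactly $0$ and true by $1\pm O(\sigma)$. Write every result to a fresh coordinate. The unit $\mathrm{ReLU}(1-4\sum_kx_k)$ computes NOR in this representation, for any fan-in and in every $\sigma$-execution. So MLP layers evaluate constant-depth Boolean circuits within a token, in size proportional to the number of wires. A Compute step is a lookup table of size $R^3\,\mathrm{polylog}(m)$.

**Existence tests.** One head can decide whether some visible token satisfies a predicate. Absorb the equalities into $Q$ by subtracting a large polylogarithmic multiple of the Hamming distance. After MLP layers compute monomials, $Q+\frac12$ is an inner product of polylogarithmic dimension.

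Use the score $20(\ln N)(Q+\frac12)$ and the value $1$. The first token of the prompt is an exception: give it key vector $0$ and value $0$. Its content can be broadcast separately by heads that attend only to it.

For a sufficiently small inverse-polylogarithmic $\sigma$, every other score is at least $5\ln N$ or at most $-5\ln N$. The head's output is thus within $O(\sigma)$ of the answer, and two NOR gates restore the representation. One test per bit copies a record with a specified address. The embedding supplies token values and binary row and column numbers, so this also implements Load.

**Layout.** Enlarge the array by a factor between $R$ and $R^2$, and index it by $\mathbb F_R^k$. Each block occupies its own group of coordinates, spread over $\bar m$ tokens of one example. There are $(S/m)R^{O(1)}$ blocks.

Each round of communication moves the array to the next example, and its tests require the previous row number. Causal masking is therefore respected. A shift of the array by a fixed vector sends blocks to blocks, so it takes $O(\log m)$ heads per block.

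For Search, determine the first successful address one word at a time, using $R$ parallel tests per word. Then copy that cell.

**Write and Read.** Choose a uniformly random basis of $\mathbb F_R^k$. In round $i$, each message moves along the $i$-th basis vector so that its $i$-th coordinate agrees with that of its destination. Using $R$ shifts, each cell accepts the first message that wants to enter it.

Consider messages with sources $x\ne x'$ and destinations $d\ne d'$. Their routes meet in round $i$ only if the first $i$ coordinates of $d-d'$ and the last $k-i$ coordinates of $x-x'$ vanish. This is impossible if the two differences are parallel. Otherwise it has probability $O(R^{-k})$.

There are at most $R^{k-1}$ messages. So with probability $1-O(1/R)$, a fixed route meets only routes with the same destination, and that destination receives a message.

For Read, route the requests in this way and then reverse the rounds. Each cell copies the answer from the cell its request tried to enter, and keeps it if the address matches.

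Each of the $O(1)$ rounds costs $R^{O(1)}$ per block. ∎

### Proof of Lemma 5

In this proof $\Delta_B$ is evaluated at $\alpha'$. Let $\ell$ be the segment length. Include each $U$-string in a segment's codebook independently with probability
$$\theta=\min\big\{1,\,e^{-\ell(H(U\mid X_A,Z)-\zeta)}\big\},$$
where $\zeta\to0$ sufficiently slowly.

With probability $1-o(1)$, a true segment has at least $e^{\ell(H(U\mid X_A,Z)-o(1))}$ strings, and at least one, whose joint type with it is within $\nu^{-1/3}$ of the intended law. One of them is then a codeword with probability $1-o(1)$. Such codewords pass all the tests at tolerance $\nu^{-1/4}$. This proves (1).

For the counts, condition on the relevant positions, the colors and $Z$. We use the method of types. A typical value of an $A$-tuple on $\ell$ rows has $\mu$-probability
$$\exp\big(-\ell[H(X_A\mid Z)+D_B(A)+o(1)]\big),$$
and there are at most $e^{\ell(H(X_A\mid Z)+o(1))}$ such values. The same holds with $\nu$ rows. So the expected number of clean typical $A$-tuples is at most $m^{\Delta_B(A)+o(1)}$. For $A^\star$ this tends to zero.

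A fixed segment of an $A_i$-tuple has in expectation at most
$$\theta\,e^{\ell(H(U\mid X_{A_i},Z)+o(1))}\le e^{\ell(I(U;X_A\mid X_{A_i},Z)+o(1))}$$
typical codewords. Multiplying over segments bounds the expected count in (2) by $m^{\Delta_B(A_i)+\alpha'I(U;X_A\mid X_{A_i},Z)+o(1)}$.

Likewise, a fixed $A$-tuple is jointly typical with $m^{o(1)}$ codeword sequences in expectation. So the expected count in (4) is at most $m^{\Delta_B(A)+o(1)}$.

For (3), choose the values of $(U,X_C)$ on a segment first, and then the two sides separately. The number of choices is at most $e^{\ell(H_0+o(1))}$, where
$$H_0=H(U,X_C\mid Z)+\sum_{i=1}^2H(X_{A_i}\mid U,X_C,Z)=H(U,X_A\mid Z)+I(X_{A_1};X_{A_2}\mid U,X_C,Z).$$
Each choice has the $\mu$-probability displayed above, since that depends only on the types of single columns. Multiply by this probability and by $\theta$, and then over segments and positions. The expected count is at most $m^{\Delta_B(A)+\alpha'I(X_{A_1};X_{A_2}\mid U,X_C,Z)+o(1)}$.

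The merge inequalities are strict, so Markov's inequality proves (2)–(4). ∎

### Proof of Lemma 6

Let $k^\star$ be the key of $r_1^\star$, and fix a partner $r_2^\star$. Guess powers $n_1,n_2$ of $R$ such that the number of records of $T_i$ with key $k^\star$ lies in $[n_i,Rn_i)$. The guess is right with probability $\Omega(1)$. Given that, each assertion below holds with probability $1-o(1)$.

**Selecting keys.** Subsample the two tables independently, at rates $\min(1,R/n_i)$. By Chebyshev's inequality, $k^\star$ remains in both. Write the survivors of each table to a common hash of their keys, in a range of size at least $RM'$. Let $T_0$ consist of the pairs with equal keys that arrive at the same address. Its keys are distinct and include $k^\star$. Put
$$\lambda=M'\min\Big\{\frac m{n_1n_2},\frac1{n_1},\frac1{n_2}\Big\}.$$
The expected number of clean pairs in $T_0$ is at most $R^2\lambda$. The first term comes from the hypothesis on clean pairs, and the others from the number of survivors in each table. So there are at most $R^3\lambda$ clean pairs.

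Unless $T_0$ is flooded, it follows that $1\le|T_0|\le R^6\lambda$. The program stops here if $R^6\lambda<1$.

**Arranging the buckets.** Let $n_0$ be the least power of $R$ that is at least $R^7\lambda$. Put
$$\tau=\min\{\bar m,\,R^2\max(n_1,n_2)\},\qquad n_i'=\max(R^2n_i,\tau).$$
Every record of the original $T_i$ reads whether its key is in $T_0$. If so, it writes itself into an $n_0\times n_i'$ array. Its row is a hash of its key, common to both tables, and its column is a hash of the whole record.

No other key of $T_0$ shares the row of $k^\star$, and no other record in that row shares the column of $r_i^\star$. Hence $r_1^\star$ and $r_2^\star$ arrive in corresponding rows.

**Comparing by attention.** Cut every row into pieces of length $\tau$. For each row index and each pair of pieces, one from each array, allot $\tau$ cells within a single block. These cells read the two pieces.

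The number of cells used is $n_0n_1'n_2'/\tau$. If both $R^2n_i\ge\bar m$, this is $R^4n_0n_1n_2/\bar m$. Otherwise it is $R^2n_0\max(n_1,n_2)$. By the definition of $\lambda$, it is at most $M'R^{O(1)}$ in either case.

One Search now finds a partner for a copy of $r_1^\star$. Every successful cell writes its partner back to the original cell of its $T_1$-record. ∎

## Appendix D. Proofs of the Corollaries

We use two observations.

**(O1)** For disjoint $A_1,A_2$ and constant $U$, the left sides of (1) are $\Delta_B(A_1)$, $\Delta_B(A_2)$ and their sum. In particular, every set of at most $\omega+1$ elements is reachable.

**(O2)** Let $r\ge1$. Suppose that $\Delta_\emptyset(A)>0$ for $1\le|A|\le r$, and $\Delta_\emptyset(A)>\omega+1$ for $r<|A|\le2r$. Then $\emptyset$ is closed. Indeed, in any sequence of merges, the first set with more than $r$ elements would have at most $2r$.

### Proof of Corollary 1

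Every proper $B$ has $\mathrm{err}(B)\ge\frac12$. With $k=s-|B|$, we have $\Delta_B(A)=f_k(|A|)$, where
$$f_k(q)=q-\alpha(h_k-h_{k-q}).$$
The increment $h_k-h_{k-1}=I(X_1;X_1+\dots+X_k)$ decreases in $k$ by data processing. Hence $f_k$ is concave, $f_k\le f_s$, and $f_k(k)\le0$ when $\alpha\ge\alpha_0$.

Concavity gives $f_s(q)\ge\frac q{2r}f_s(2r)$ for $q\le2r$. By (O2),
$$\omega^\star(\alpha)\ge\tfrac12\max_{2r\le s}f_s(2r)-1.\tag{10}$$
We also use the standard estimate $h_k=\frac12\ln(\pi ek/2)+o(1)$.

*Part 1.* At $\alpha_0$, we have $f_s(\lfloor ts\rfloor)=(t-o(1))s$ for each fixed $t<1$. So (10) gives the lower bound.

For the upper bound, take $\omega=\lceil s/2\rceil-1$ and split $[s]\setminus B$ into two halves, which are reachable by (O1). Let $U$ be the sum over the first half. Given $Z$, either half determines $U$. Given $(U,Z)$, the halves are independent. All three information terms in (1) vanish, so $[s]\setminus B$ is reachable and no proper $B$ is closed.

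At $\alpha_0$, the values of $f_s(2)$ for $s=2,3,4,5$ are $0$, $0.656\ldots$, $0.954\ldots$ and $1.119\ldots$. For $s\le4$ the halves are therefore reachable already at $\omega=0$. For $s=5$ and $\omega<0.1$, no pair is reachable and $f_5(1)>0$, so $\emptyset$ is closed.

*Part 2.* At $\alpha=2\beta s$ we have $f_s(\lfloor ts\rfloor)/s\to t+\beta\ln(1-t)$. The limit has maximum $\varphi(\beta)$, at $t=1-\beta$. By concavity, $\max_qf_s(q)=(\varphi(\beta)+o(1))s$. The lower bound follows from (10). For the upper bound, add one element at a time using (O1).

*Part 3.* The conditional mean of $X_1$ given a sum $S_k$ of $k$ signs is $S_k/k$. Pinsker's inequality gives $h_k-h_{k-1}\ge\mathbb E[S_k^2]/(2k^2)=1/(2k)$. So $f_k(1)\le0$ when $\alpha\ge2s$. ∎

### Proof of Corollary 2

**Lower bound.** Let $X$ be uniform on the sign vectors whose sum $Y$ is $\pm1$. Then $\mathrm{err}(\emptyset)=\frac12$.

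Put $S_i=X_1+\dots+X_i$. Given $Y$ and $X_1,\dots,X_i$, the next sign has mean $(Y-S_i)/(s-i)$. Sampling without replacement gives $\mathbb E(Y-S_i)^2\le i+1$. A sign of mean $t$ has divergence at most $t^2$ from a uniform sign. So for $|A|=q\le2r\le s/2$,
$$D_\emptyset(A)\le\sum_{i<q}\frac{i+1}{(s-i)^2}\le\frac{4q^2}{s^2}.$$
At $\alpha=s^2/(16r)$ this gives $\Delta_\emptyset(A)\ge q/2$. Now apply (O2) and Theorem 1.

**Upper bound.** We use the classical greedy argument of Maurey, Jones and Barron. On $\nu$ training rows, put $v_j=(sx_{i,j}-y_i)_{i\le\nu}$. The $v_j$ at the relevant positions sum to zero. So for every vector $w$, some $j$ has $\langle w,v_j\rangle\le0$.

Starting from $w=0$, add such a $v_j$ to $w$, and do this $T=\lceil64s^2/\epsilon\rceil$ times. Then $\|w\|^2\le4s^2\nu T$. Predict $s/T$ times the sum of the chosen tokens, rounded to the nearest label. This errs on at most a $16s^2/T\le\epsilon/4$ fraction of the training rows.

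There are at most $m^T$ such predictors. Take $\nu=\lceil16(T+1)\epsilon^{-1}\ln m\rceil$. By a Chernoff bound and a union bound, the true error is at most $\epsilon/2$ with probability at least $1-1/m$.

In each greedy step, $m$ cells test one predicate each, and the successful cells write to a single address. This never fails. Lemma 4 therefore gives a single transformer of size $R^{O(1)}\le m^\epsilon$ that works for all distributions. ∎

### Proof of Corollary 3

Every proper $B$ has $\mathrm{err}(B)=\frac12>\mathrm{err}([s])$. Proper subsets have $\Delta_\emptyset(A)=|A|$. So $\emptyset$ is closed unless two proper subsets with union $[s]$ are mergeable. For such a pair put
$$v=\alpha I(U;X_{[s]}\mid X_C,Y),\qquad q_i=\alpha I(U;X_{A_i}\mid X_C,Y).$$
Since $I(X_{A_1};X_{A_2}\mid X_C,Y)=D_\emptyset([s])$, the chain rule turns (1) into
$$|A_i|+v-q_i\le\omega+1,\qquad s+v-q_1-q_2\le\omega+2.\tag{11}$$

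Given $(X_C,Y)$, the two sides consist of uniform signs $V_1,V_2$ of correlation $\rho$ (their parities, up to a known sign), each padded with independent variables. Such a pair satisfies the hypercontractive inequality $\mathbb E[fg]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ [O'D14]. Its equivalent information form [Nai14] states that $q_1+q_2\le(1+\rho)v$ for every $U$. Since $|A_1|+|A_2|\ge s$, (11) gives
$$s-2+(1-\rho)v\le2\omega,\qquad s-2-\rho v\le\omega .$$
Adding these with weights $\rho$ and $1-\rho$ yields $s-2\le(1+\rho)\omega$.

Conversely, fix $\omega>(s-2)/(1+\rho)$ and a proper $B$. For large $\alpha$ we have $\Delta_B([s]\setminus B)\le0$, so it suffices to reach this set. If it is not a singleton, split it into halves, which are reachable by (O1).

Define $V_1,V_2,v,q_i$ as before, now conditioning on $Z$. Let $U$ be a sign with conditional mean $\vartheta(V_1+V_2)$. As $\vartheta\to0$,
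$$v\sim\alpha\vartheta^2(1+\rho),\qquad q_i\sim\tfrac12\alpha\vartheta^2(1+\rho)^2.$$
Choose $\vartheta$ so that $v=(s-2)/(1+\rho)$. As $\alpha\to\infty$, we get $q_i\to s/2-1$. The inequalities (11), with $s-|B|$ in place of $s$, then hold for large $\alpha$. So no proper $B$ is closed. ∎
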